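# Efficient spatial functional principal components: a sharp condition for pointwise asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study functional principal components when $I$ images with $r$ continuous derivatives are observed, with independent heteroskedastic errors, on a common $d$-dimensional grid of $n$ points. The target is a principal component of the noise-free sample. Its eigenvalue stays away from zero and is separated from the others by a gap of order at least $\Delta$, which may tend to zero. Assuming $2+\delta$ moments and a noise level that varies continuously in space, we construct a pointwise asymptotically normal estimator with error of order $\rho=(In)^{-r/(2r+d)}$ whenever $\Delta\rho\gg(In)^{-1/2}+n^{-r/d}$. For $r=2$ and a fixed gap, this replaces the condition $I=O(n^{d/4})$ of Li, Huang and Härdle by $I=o(n^{4/d})$. For regular symmetric error densities of unknown form, the limiting variance equals the local minimax bound for the kernel-smoothed component. The condition is then also necessary for attaining this bound, provided that the gap is fixed, or is realized by a neighboring component that does not vanish at the point of interest.

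*Keywords:* Adaptive estimation; Asymptotic normality; Eigengap; Functional principal component analysis; Image data

*MSC:* 62H25, 62G20

## 1. Introduction

Images recorded on a fine grid are naturally treated as functional data, and functional principal component analysis (FPCA) is the usual way to summarize a collection of them. The factors describe spatial patterns, and the loadings measure how strongly each image expresses these patterns. In brain imaging the value of a factor at a given voxel is of direct interest, so one needs the sampling distribution of its estimate.

Li, Huang and Härdle [16] addressed this question for $I$ images on a $d$-dimensional grid of $n$ points. They extract loadings from an $I\times I$ matrix of inner products, regress the data on these loadings, and smooth the coefficients. Their Theorem 1 states a normal limit at rate $(In)^{2/(4+d)}$ for twice differentiable factors, assuming distinct eigenvalues and $I=O(n^{d/4})$. As in Kneip and Utikal [15], the factors treated in their proof are those of the noise-free sample.

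Later theory has concentrated on population eigenfunctions. For a common grid on an interval, minimax $L^2$ rates are given by Belhakem et al. [1] and Bourarach et al. [3]. Holzmann and Wilk [13] obtain sup-norm rates and weak convergence at rate $I^{1/2}$. See also Yan and Yao [20] for minimax rates from sparse to dense designs, and Cai et al. [5] for Gaussian approximations under random designs. On a dense grid, the limit laws for population eigenfunctions are governed by the sampling of subjects. They do not resolve the smaller error, due to measurement, that is studied in [16].

Three difficulties arise at this finer scale. Each loading has an error of order $n^{-1/2}$, which can be far larger than the error sought for the factor. Close eigenvalues amplify every bias in the matrix of inner products. Finally, efficient weights depend on an unknown noise law for each subject and location.

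Our contributions are as follows. Let $r$ be the smoothness, let $\Delta\in(0,1]$ be the order of the eigengap, and put
$$N=In,\qquad h=N^{-1/(2r+d)},\qquad \rho=h^r=(Nh^d)^{-1/2}.$$
First, under the regularity conditions of Section 2.3, we prove asymptotic normality at rate $\rho^{-1}$ whenever
$$\Delta\rho\,/\,(N^{-1/2}+n^{-r/d})\to\infty. \tag{1}$$
For $r=2$ and a fixed gap, the admissible orders of $I$ in dimensions $1,2,3$ rise from $n^{1/4},n^{1/2},n^{3/4}$ to $o(n^4),o(n^2),o(n^{4/3})$. The rank may be unbounded and the images may be dependent. Second, we reduce the limiting variance without changing the bias. For symmetric errors, inverse Fisher information replaces the error variance, and for a known finite rank the subjects are optimally weighted. Third, for regular symmetric errors, we show that no estimator of the smoothed factor has a smaller local minimax risk. Under a nondegeneracy condition on the neighboring factor, we also show that this risk cannot be attained if (1) fails. To our knowledge, neither the threshold (1) nor the efficient limit has been established before.

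Several tools come from earlier work. Cross products of split data are used for PCA by Yata and Aoshima [21]. Chen et al. [7] showed that leaving a noisy matrix unsymmetrized removes spectral bias, and Cheng et al. [8] used this for inference with small gaps in square low-rank matrices. Our local fits combine binning [4], adaptive estimation [2,19] and Cox's score estimator [10]. Gains from weighting and from adapting to the noise are known in factor models [9], nonparametric regression [17] and matrix denoising [18]. The barrier $n^{-r/d}$ of a common grid is familiar from [1,6].

Section 2 presents the estimator and the main theorems. Section 3 applies them to random images, and Section 4 concludes. Proofs are given in the Appendix.

## 2. Methodology

### 2.1. Model and algorithm

Let $\mathcal F=[0,1]^d$. The grid $\mathcal G$ consists of the $n=n_1\cdots n_d$ points with coordinates $t_k=(l_k-1/2)/n_k$, $1\le l_k\le n_k$, where $n_k\asymp n^{1/d}$. We observe
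$$Y_{i,t}=X_i(t)+\varepsilon_{i,t},\qquad 1\le i\le I,\quad t\in\mathcal G.$$
We condition on the images $X_i$ and treat them as deterministic. Limits are taken as $n\to\infty$. The images, the error laws and $I$ may depend on $n$, and $I$ may stay bounded.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal F)$. Equip $\mathbb R^I$ with $\langle a,b\rangle_I=I^{-1}\sum_i a_ib_i$ and the norm $\|\cdot\|_I$. Adjoints, operator norms and Hilbert–Schmidt norms refer to these inner products. A family of functions $F=(F_1,\dots,F_I)$ is identified with the operator $Fg=(\langle F_i,g\rangle)_i$. Thus $F^*a=I^{-1}\sum_i a_iF_i$ and $\|F\|_{\rm HS}^2=I^{-1}\sum_i\|F_i\|^2$.

Let $H$ be the centering matrix on $\mathbb R^I$ and let $\mu$ be the mean image. Denote the eigenvalues of $X^*HX$ by $\gamma_1\ge\gamma_2\ge\cdots$, its orthonormal eigenfunctions by $\phi_k$, and the loadings by $\psi_k=HX\phi_k$. Then
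$$X_i=\mu+\sum_k\psi_{ik}\phi_k,\qquad X^*\psi_k=\gamma_k\phi_k,\qquad\langle\psi_k,\psi_l\rangle_I=\gamma_k\mathbf 1\{k=l\}.$$
We estimate $\phi_j$, for fixed $j$, in two models. In model (U) the rank is unrestricted, and we set $L=j$. In model (F) it is known that $\gamma_{L+1}=0$ for a fixed $L\ge j$.

Each error has an effective variance $\tau_i(t)$, specified in (C2) below. Put $W(t)=\operatorname{diag}\{1/\tau_i(t)\}$, $\Psi=(\mathbf 1,\psi_1,\dots,\psi_L)$ and $a_0=\psi_j/\gamma_j$. The ideal regression weights are
$$a(t)=\begin{cases}a_0&\text{in (U)},\\ W(t)\Psi\{\Psi^*W(t)\Psi\}^{-1}\Psi^*a_0&\text{in (F)},\end{cases}\tag{2}$$
where $\Psi^*=I^{-1}\Psi^\top$. In both models $\langle a(t),X(t)\rangle_I=\phi_j(t)$. Define
$$v(t)=\langle a(t),W(t)^{-1}a(t)\rangle_I .$$

Fix an interior point $s$ and a bounded integrable kernel $K$ on $\mathbb R^d$ with integral one. Let $K_h(t)=h^{-d}K\{(t-s)/h\}$.

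**Algorithm A.**

*Step 1.* Split $\mathcal G$ into folds $\mathcal G_1,\mathcal G_2,\mathcal G_3$ according to $l_1$ modulo 3, and split $\mathcal F$ into cubes of side $w$, called cells. For each subject, cell and fold, fit a polynomial of degree less than $r$ as in Section 2.2. Fold $\nu$ yields piecewise polynomial images $Z_\nu=(Z_{\nu,i})_i$ and piecewise constant estimates $\hat\tau_{\nu,i}$.

*Step 2.* Let $x$ be an eigenvector of the nonsymmetric $I\times I$ matrix $\hat V=HZ_2Z_3^*H$, for the eigenvalue with the $j$th largest real part. Set $\hat a_0=x/\langle Z_1^*x,Z_3^*x\rangle^{1/2}$.

*Step 3.* Put $\hat W(t)=\operatorname{diag}\{1/\hat\tau_{2,i}(t)\}$. In (U), set $\hat a(t)=\hat a_0$. In (F), let $g_1,\dots,g_L$ be leading orthonormal eigenfunctions of $Z_2^*HZ_2$, put $\hat\Psi_\nu=(\mathbf 1,HZ_\nu g_1,\dots,HZ_\nu g_L)$, and set
$$\hat a(t)=\hat W(t)\hat\Psi_2\{\hat\Psi_3^*\hat W(t)\hat\Psi_2\}^{-1}\hat\Psi_3^*\hat a_0 .$$
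Compute $\tilde\phi^{(1)}(t)=\langle\hat a(t),Z_1(t)\rangle_I$ and $\hat v(s)=\langle\hat a(s),\hat W(s)^{-1}\hat a(s)\rangle_I$.

*Step 4.* Repeat Steps 2 and 3 for the other two cyclic permutations of the folds, orienting each new $x$ to have positive inner product with the first. This gives $\tilde\phi^{(2)}$ and $\tilde\phi^{(3)}$. Return
$$\hat\phi_j(s)=\tfrac13\langle K_h,\tilde\phi^{(1)}+\tilde\phi^{(2)}+\tilde\phi^{(3)}\rangle .$$

If an operation is undefined, or the selected eigenvalue is not real, we return zero. This has probability tending to zero under our conditions. Since factors are identified only up to sign, results are stated for the orientation $\langle x,\psi_j\rangle_I\ge0$.

**Remark 1.** All eigenproblems can be solved in dimension $I$, as in [16]. The cross product in Step 2 removes the need to subtract an estimated noise variance. Lemma 3 shows that its eigenvector agrees, up to $o_p(\rho)$, with the loadings one would compute if $\phi_j$ were known.

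### 2.2. Data-driven implementation

We take
$$1/w=\lceil(\Delta\rho\,n^{-r/d})^{-1/(2r)}\rceil,\qquad m=nw^d/3 .$$
Fix a subject, a cell $A$ and a fold. Let "ave" denote the average over the grid points of that fold in $A$. Let $q(t)$ be a vector of polynomials forming a basis for those of degree less than $r$, orthonormal for the uniform distribution on $A$. Let $\beta$ be the least squares coefficient of the data on $q$, and let $R_t$ be the residuals. Write $\operatorname{cl}$ for clipping to $[c_0,1/c_0]$, with $c_0$ as in (C2). The fitted polynomial is $q^\top\hat\beta$, with one of two choices of $\hat\beta$.

(a) *Least squares fit.* Set $\hat\beta=\beta$ and $\hat\tau=\operatorname{cl}(\operatorname{ave}R_t^2)$.

(b) *Adaptive fit.* Fix a sequence $(\omega_l)$ that is dense in $(0,\infty)$ and has $\omega_l\le l$. Let $J=\lceil\log m\rceil$ and $p(y)=(\sin\omega_1y,\dots,\sin\omega_Jy)^\top$. Set
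$$\hat c=\{\operatorname{ave}p(R_t)p(R_t)^\top+J^{-1}\mathrm{Id}\}^{-1}\operatorname{ave}p'(R_t),$$
$$\hat\tau=1/\operatorname{cl}\{\hat c^\top\operatorname{ave}p'(R_t)\},\qquad \hat\beta=\beta+\hat\tau\operatorname{ave}\{q(t)\,\hat c^\top p(R_t)\}.$$

**Remark 2.** Under symmetric errors, fit (b) is exactly unbiased for polynomials. This matters because a bias that is negligible for one subject need not be negligible after averaging over many. The proofs use $w$ only through (A.1). In particular, if $\Delta\rho\,n^{r/d}$ grows polynomially in $n$, one may take $m\asymp\log n$ without knowing $\Delta$.

### 2.3. Asymptotics

Fix integers $r,d\ge1$ and $\delta\in(0,2]$. The constants, moduli and compact set below do not depend on $n$.

**(C1)** The images belong to $C^r(\mathcal F)$, and for some $M$,
$$I^{-1}\sum_i\|X_i\|_{C^r}^{2+\delta}\le M,\qquad\gamma_L\ge1/M,\qquad\min_{k\ne j}|\gamma_j-\gamma_k|\ge\Delta/M .$$

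**(C2)** The errors are independent and centered, with uniformly bounded absolute moments of order $2+\delta$. The functions $\tau_i$ on $\mathcal F$ have a common modulus of continuity and take values in $[c_0,1/c_0]$, for a known $c_0>0$. One of the following holds.

(a) $\tau_i(t)=\operatorname{var}(\varepsilon_{i,t})$.

(b) The error $\varepsilon_{i,t}$ has a symmetric density $f_{i,t}$, and $1/\tau_i(t)=\int (f_{i,t}')^2/f_{i,t}$. The maps $t\mapsto f_{i,t}^{1/2}$ take values in a compact subset of the Sobolev space $H^1(\mathbb R)$ and have a common modulus of continuity in that space.

**(C3)** Relation (1) holds.

We use fit (a) in case (a) and fit (b) in case (b). Let $\phi_{j,h}(s)=\langle K_h,\phi_j\rangle$ and $\mathcal V_j(s)=v(s)\int K^2$.

**Theorem 1.** *Assume (C1)–(C3). In either model,*
$$\frac{\hat\phi_j(s)-\phi_{j,h}(s)}{\rho\,\mathcal V_j(s)^{1/2}}\rightsquigarrow\mathcal N(0,1),\tag{3}$$
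*and $\hat v(s)/v(s)\to1$ in probability. Suppose further that $\int|u|^r|K(u)|\,du<\infty$, that the moments of $K$ of orders $1,\dots,r-1$ vanish, and that the $r$th derivatives of $\phi_j$ are equicontinuous at $s$ as $n$ varies. Then*
$$\phi_{j,h}(s)=\phi_j(s)+\rho\,\mathcal B_j(s)+o(\rho),\qquad \mathcal B_j(s)=\sum_{|\alpha|=r}\frac{\partial^\alpha\phi_j(s)}{\alpha!}\int u^\alpha K(u)\,du .\tag{4}$$

The theorem holds along every admissible sequence of images and error laws, so the convergence in (3) is uniform over them.

Variance can be traded for bias by changing $K$. We therefore assess efficiency with the centering $\phi_{j,h}(s)$ held fixed. Let $X^0$ be a sequence of image families satisfying (C1) with constant $M_0$. For $M\ge M_0$, let $\mathcal X_M$ contain the families $X$ in the same model that satisfy (C1) with constant $M$ and $\|X-X^0\|_{\rm HS}\le M\Delta\rho$. Orient $\phi_j$ by the corresponding factor of $X^0$, and define
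$$\mathcal R_n(M)=\inf_T\sup_{X\in\mathcal X_M}\mathrm E\min\left[M,\frac{\{T-\phi_{j,h}(s)\}^2}{\rho^2\mathcal V_j(s)}\right].$$
Here $\mathcal V_j(s)$ is evaluated at $X^0$. The infimum is over all estimators, including those that know $X^0$ and the error laws.

**Theorem 2.** *Assume that $X^0$ satisfies (C1) and that the errors satisfy (C2)(b).*

*(i) If (C3) holds, then*
$$\lim_{M\to\infty}\liminf_n\mathcal R_n(M)=\lim_{M\to\infty}\limsup_n\mathcal R_n(M)=1,$$
*and Algorithm A attains this value.*

*(ii) Suppose that $\Delta$ is bounded away from zero, or that $X^0$ has a factor $k\ne j$ with $|\gamma_j-\gamma_k|\le M_0\Delta$ and $|\phi_k(s)|\ge1/M_0$. If (C3) fails, then*
$$\lim_{M\to\infty}\limsup_n\mathcal R_n(M)>1.$$
*Consequently, for large $M$, no estimator satisfies (3) along all sequences in $\mathcal X_M$.*

Gaussian errors satisfy both cases of (C2) with the same $\tau_i$. Hence the variance obtained in case (a) cannot be reduced uniformly over all error laws with the given variances.

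**Remark 3.** Take $r=2$, $\Delta=1$ and $K(u)=\prod_k(2h_{jk})^{-1}e^{-|u_k|/h_{jk}}$, the equivalent kernel used in [16]. Then $\mathcal B_j=\sum_kh_{jk}^2\partial_k^2\phi_j$ is their bias, and (C3) becomes $I=o(n^{4/d})$. In model (U) and case (a), $\mathcal V_j(s)$ is the variance of the smoothed regression on the true loadings, on which their proof is based. For $d\ge4$, their stated range contains sequences that violate (C3). Theorem 2 shows that (3) cannot hold uniformly for these. Our estimator differs from their penalized spline algorithm, and (C1)–(C2) impose uniformity and continuity requirements that they do not state.

**Remark 4.** The target has to be the factor of the noise-free sample. Population eigenfunctions cannot in general be estimated faster than $I^{-1/2}$ [1,3], whereas $\rho=o(I^{-1/2})$ under (C3). When the population covariance has rank one, the two targets coincide.

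## 3. Applications

### 3.1. Random images

Theorem 1 covers serially dependent images, and it also covers ties among population eigenvalues.

**Corollary 1.** *Let the images be random elements of $C^r(\mathcal F)$, independent of errors satisfying (C2), and let $I\to\infty$. Suppose that the $j$th population eigenvalue is positive and, in model (F), that the population covariance has rank $L$. Then (3) holds in each of the following cases.*

*(i) The sequence $(X_i)$ is stationary and ergodic, $\mathrm E\|X_1\|_{C^r}^{2+\delta}<\infty$, the $j$th population eigenvalue is simple, and $I=o(n^{2r/d})$. Here we take $\Delta=1$.*

*(ii) The images are independent and identically distributed Gaussian elements, the $j$th population eigenvalue has any multiplicity, and $I=o(n^{\alpha})$ with*
$$\alpha=\min\left\{\frac d{2r},\ \frac{4r^2}{d(4r+d)}\right\}.$$
*Here we take $\Delta=I^{-1/2}$.*

For $r=2$ and $d\le2$, case (ii) reads $I=o(n^{d/4})$. Thus, for Gaussian images in these dimensions, essentially the whole range of [16] is available without distinct eigenvalues. For $r=2$ and $d=3$ the exponent is $16/33$.

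### 3.2. Reduction of the variance

In model (U),
$$v(s)=\gamma_j^{-2}I^{-1}\sum_i\psi_{ij}^2\tau_i(s).$$
The value in model (F) is never larger, because (2) minimizes $\langle a,W^{-1}a\rangle_I$ subject to $\Psi^*a=\Psi^*a_0$. The value in case (b) is never larger than in case (a), by the Cramér–Rao inequality.

As an example, take images of rank $L$ with Laplace errors. Let half of the subjects have error variance 1 and the other half have error variance 9. Suppose that the loadings have the same empirical first and second moments in both halves. Unweighted least squares gives $v(s)=5/\gamma_j$. Weighting gives $1.8/\gamma_j$, and weighting together with the adaptive fit gives $0.9/\gamma_j$.

## 4. Conclusions

Under the regularity conditions above, the single condition (1) determines when a spatial factor can be estimated as precisely as if its loadings and the noise laws were known. Its two terms correspond to rotations of neighboring factors that are hidden by the noise, and to changes of the images that are hidden between grid points. Our results are pointwise and asymptotic, and they take $r$ as given. They do not cover spatially correlated errors or data-driven bandwidths, and Fisher efficiency is proved only for symmetric errors.

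## Appendix A. Detailed proofs

Below, $C$ denotes constants that do not depend on $n$, and $\Lambda$ denotes quantities of the form $C(\log m)^C$. All estimates are uniform over subjects, cells and folds. Put $\kappa=N^{-1/2}+\Lambda w^r$. Under (C3) we have $\varpi=\Delta\rho\,n^{r/d}\to\infty$, $m\asymp\varpi^{d/(2r)}$ and $w^r\asymp\Delta\rho\,\varpi^{-1/2}$. Hence
$$m\to\infty,\qquad w/h\to0,\qquad nh^d\to\infty,\qquad\kappa=o(\Delta\rho).\tag{A.1}$$

By (C1), the quantities $\sum_k\gamma_k$, $\sup_t\|X(t)\|_I$ and $I^{-1}\sum_i|\psi_{ik}|^{2+\delta}$ are bounded. By (2) and (C2), $a(t)$ is equicontinuous in $\|\cdot\|_I$, and $|a_i(t)|\le C(1+\sum_{k\le L}|\psi_{ik}|)$. Since $\langle a(t),\psi_j\rangle_I=1$, we also have $1/C\le v(t)\le C$.

Lemmas 1–3 assume (C1)–(C3).

**Lemma 1.** *We have $Z_\nu=X+b_\nu+\eta_\nu$, where $\sup_t\|b_\nu(t)\|_I\le\Lambda w^r$. On a cell $A$, $\eta_{\nu,i}=q^\top\zeta_{\nu iA}$, where $\zeta_{\nu iA}$ is the coefficient fitted to the errors alone. These coefficients are independent and centered, and*
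$$\mathrm E\Big|\zeta_{\nu iA}-m^{-1}\sum_{t\in A\cap\mathcal G_\nu}q(t)u_{i,t}\Big|^2=o(1/m).\tag{A.2}$$
*Here $u_{i,t}$ is a centered function of $\varepsilon_{i,t}$ with variance $\tau_i(t)$, and the $u_{i,t}^2$ are uniformly integrable. Moreover, $\sup_t\mathrm E\|\hat\tau_\nu(t)-\tau(t)\|_I^2\to0$.*

**Proof.** Each cell contains $\{1+o(1)\}m$ points of each fold, and $\operatorname{ave}qq^\top\to\mathrm{Id}$ by Riemann approximation. Adding $q^\top\beta'$ to the data adds $\beta'$ to $\hat\beta$ and leaves $\hat\tau$ unchanged. Both $\hat\beta$ and $\hat\tau$ are $\Lambda$-Lipschitz in the maximum norm of the data. For fit (b), this holds because $p,p',p''$ are bounded by $\Lambda$, the inverse defining $\hat c$ has norm at most $J$, and $\hat\tau$ is clipped.

On $A$, the image $X_i$ is within $Cw^r\|X_i\|_{C^r}$ of a polynomial of degree less than $r$. This proves the bound on $b_\nu$ and reduces the other claims to the case $X_i=0$. We assume this and drop the index $i$. Rosenthal's inequality gives
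$$\mathrm E|\beta|^{2+\delta}=O(m^{-1-\delta/2}).$$
In case (a), take $u_t=\varepsilon_t$. The claims follow from linearity and the law of large numbers for the uniformly integrable variables $\varepsilon_t^2$.

In case (b), $\hat\beta$ is an odd function of the data, so $\zeta$ is centered. Let $\ell_t=-f_t'/f_t$ and $u_t=\tau(t)\ell_t(\varepsilon_t)$. For a symmetric density $f$ with score $\ell$ and $f^{1/2}\in H^1(\mathbb R)$, define
$$D_J(f)=\min_{c\in\mathbb R^J}\Big\{\int(\ell-c^\top p)^2f+|c|^2/J\Big\}.$$
Integration by parts gives $\int\ell pf=\int p'f$, so $D_J$ is continuous as a function of $f^{1/2}\in H^1(\mathbb R)$. It decreases to zero as $J\to\infty$. Indeed, $\ell$ is odd, and an odd element of $L^2(f)$ orthogonal to every $\sin\omega_ly$ vanishes by uniqueness of the Fourier transform. By Dini's theorem, $D_J\to0$ uniformly over the densities in (C2)(b). In particular, their scores can be uniformly approximated in $L^2(f)$ by bounded functions, which proves uniform integrability of $u_t^2$.

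Let
$$c_*=\{\operatorname{ave}\mathrm E\,p(\varepsilon_t)p(\varepsilon_t)^\top+J^{-1}\mathrm{Id}\}^{-1}\operatorname{ave}\mathrm E\,p'(\varepsilon_t),\qquad\ell_*=c_*^\top p .$$
The vector $c_*$ minimizes $\operatorname{ave}\mathrm E(\ell_t-c^\top p)^2(\varepsilon_t)+|c|^2/J$. Fix $J_0$ and $t_0\in A$, and compare $c_*$ with the minimizer in $D_{J_0}(f_{t_0})$, padded with zeros. By equicontinuity, the minimum is at most $D_{J_0}(f_{t_0})+o(1)$. Since $J_0$ is arbitrary and $\mathrm E\ell_*'(\varepsilon_t)=\mathrm E(\ell_*\ell_t)(\varepsilon_t)$, we obtain
$$\operatorname{ave}\mathrm E(\ell_t-\ell_*)^2(\varepsilon_t)\to0,\qquad\operatorname{ave}|\mathrm E\ell_*'(\varepsilon_t)-1/\tau(t)|\to0.\tag{A.3}$$
Thus $\tau_*=1/\operatorname{cl}\{\operatorname{ave}\mathrm E\ell_*'(\varepsilon_t)\}=\tau(t_0)+o(1)$.

Since $R_t=\varepsilon_t-q(t)^\top\beta$, the averages defining $\hat c$ are within $\Lambda m^{-1/2}$, in $L^2$, of those defining $c_*$. Hence $|\hat\tau-\tau_*|+|\hat\tau\hat c-\tau_*c_*|$ has $L^2$ norm at most $\Lambda m^{-1/2}$. This proves the claim about $\hat\tau$. As the same quantity is bounded by $\Lambda$, its $L^e$ norm is at most $\Lambda m^{-1/e}$ for every fixed $e\ge2$.

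By symmetry $\mathrm Ep(\varepsilon_t)=0$, so $\operatorname{ave}q(t)p(R_t)^\top$ has $L^{2+\delta}$ norm at most $\Lambda m^{-1/2}$. Hölder's inequality now gives
$$\zeta=\beta+\tau_*\operatorname{ave}q(t)\ell_*(R_t)+o_{L^2}(m^{-1/2}).$$
The Taylor remainder of $\ell_*$ at an increment $y$ is at most $\Lambda\min(|y|,y^2)\le\Lambda|y|^{1+\delta/2}$. Therefore
$$\operatorname{ave}q\ell_*(R_t)=\operatorname{ave}q\ell_*(\varepsilon_t)-\{\operatorname{ave}qq^\top\ell_*'(\varepsilon_t)\}\beta+o_{L^2}(m^{-1/2}).$$
By (A.3), the matrix in braces equals $\mathrm{Id}/\tau_*+o(1)$ in every $L^e$. Also by (A.3), we may replace $\ell_*$ by $\ell_t$ in the first average, since the differences are independent and centered. The two terms in $\beta$ cancel, and (A.2) follows. □

**Lemma 2.** *If a random family $F$ is independent of fold $\nu$, then*
$$\mathrm E\Big\{\int\langle F(t),\eta_\nu(t)\rangle_I\,dt\Big\}^2\le CN^{-1}\mathrm E\|F\|_{\rm HS}^2 .\tag{A.4}$$
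*If operators $B,B'$, a function $g$ and a vector $y$ are jointly independent of that fold, then*
$$\mathrm E\|B\eta_\nu g\|^2\le\frac CN\mathrm E\big(\|B\|_{\rm HS}^2\|g\|^2\big),\qquad\mathrm E\|B'\eta_\nu^*y\|^2\le\frac CN\mathrm E\big(\|B'\|_{\rm HS}^2\|y\|_I^2\big).\tag{A.5}$$
*Finally, $\mathrm E\|Z_\nu-X\|_{\rm HS}^2\to0$.*

**Proof.** The integral in (A.4) equals $I^{-1}\sum_{i,A}\zeta_{\nu iA}^\top\int_AqF_i$. Given $F$, its terms are independent and centered. We have $\mathrm E|\zeta_{\nu iA}|^2\le C/m$, and Bessel's inequality gives $|\int_AqF_i|^2\le w^d\int_AF_i^2$. Since $w^d/(Im)=3/N$, (A.4) follows. To obtain (A.5), apply (A.4) to each coordinate in an orthonormal basis of the range of $B$ or $B'$, and sum. The last claim follows from $\mathrm E\|\eta_\nu\|_{\rm HS}^2\le C/m$ and the bound on $b_\nu$. □

**Lemma 3.** *With probability tending to one, the eigenvalue selected in Step 2 is real and simple. It has an eigenvector $x$, depending only on the data in folds 2 and 3, such that*
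$$\|x-HZ_2\phi_j\|_I=o_p(\rho).$$
*For this eigenvector, $\hat a_0=\{1+o_p(\rho)\}x/\gamma_j$.*

**Proof.** Let $V=HXX^*H$. Consider the indices $k$ with $\gamma_k>\gamma_j/2$, whose number is bounded, and let $P$ project onto the span of the corresponding $\psi_k$. For these $k$, put
$$y_k=HZ_2\phi_k=\psi_k+H\eta_2\phi_k+O(\kappa).$$
The first bound in (A.5), with $B=Z_\nu^*H$, gives
$$Z_\nu^*y_k=\gamma_k\phi_k+\eta_\nu^*\psi_k+O_p(\kappa),\qquad\nu\in\{1,3\}.\tag{A.6}$$
Take $\nu=3$, apply $HZ_2$, and use the second bound in (A.5) with $B'=HZ_2$. This yields
$$\hat Vy_k=\gamma_ky_k+O_p(\kappa).\tag{A.7}$$

Let $Q$ map each such $\psi_k$ to $y_k$ and act as the identity on the kernel of $P$. By Lemma 2, $\|Q-\mathrm{Id}\|=o_p(1)$ and $\|\hat V-V\|=o_p(1)$. Together with (A.7), this shows that $Q^{-1}\hat VQ=V+D$, where
$$\|D\|=o_p(1),\qquad\|DP\|=O_p(\kappa).$$
Put $\Delta'=\Delta/(4M)\le\gamma_j/4$. Consider complex $z$ on the two lines $\operatorname{Re}z=\gamma_j\pm\Delta'$ or on the circle $|z-\gamma_j|=\Delta'$. Every such $z$ is at distance at least $\Delta'$ from the spectrum of $V$, and $\operatorname{Re}z\ge3\gamma_j/4$. Uniformly in these $z$,
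$$\|D(z-V)^{-1}\|\le\|DP\|/\Delta'+4\|D\|/\gamma_j=o_p(1).$$
On the event that this bound is below $1/2$, no eigenvalue of $V+\lambda D$ meets the lines or the circle for $\lambda\in[0,1]$. By continuity of the spectrum, $V+D$ has exactly $j-1$ eigenvalues to the right of the strip and exactly one in it, counted with algebraic multiplicity. That eigenvalue lies inside the circle, and it is real because the matrix is real.

On the circle, $\|(z-V-D)^{-1}\|\le2/\Delta'$ and
$$(z-V-D)^{-1}\psi_j=(z-\gamma_j)^{-1}\{\psi_j+(z-V-D)^{-1}D\psi_j\}.$$
Integrating around the circle shows that the spectral projection of $\psi_j$ is $\psi_j+O_p(\kappa/\Delta)$. Its image under $Q$ is an eigenvector $x$ of $\hat V$, and $x=y_j+o_p(\rho)$ by (A.1).

By (A.6), $Z_\nu^*x=\gamma_j\phi_j+\eta_\nu^*\psi_j+o_p(\rho)$ for $\nu\in\{1,3\}$. By (A.4), both $\langle\phi_j,\eta_\nu^*\psi_j\rangle$ and $\langle\eta_1^*\psi_j,\eta_3^*\psi_j\rangle$ are $O_p(N^{-1/2})$. Hence $\langle Z_1^*x,Z_3^*x\rangle=\gamma_j^2+o_p(\rho)$. □

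**Proof of Theorem 1.** Consider the first pass of the algorithm. The weights $\hat a(t)$ are linear in $\hat a_0$. We may therefore replace $\hat a_0$ by $x/\gamma_j$: by Lemma 3, this multiplies $\langle K_h,\tilde\phi^{(1)}\rangle$, which is shown below to be $O_p(1)$, by $1+o_p(\rho)$. After this replacement $\hat a$ is independent of fold 1.

Choose $\epsilon_n\to0$ so slowly that the event
$$\mathcal E=\{\|x-y_j\|_I\le\epsilon_n\rho,\ \ \|Z_\nu-X\|_{\rm HS}\le\epsilon_n\text{ for }\nu=2,3\}$$
has probability tending to one. This event is also independent of fold 1. We claim that $\sup_t\|\hat a(t)\|_I\le C$ on $\mathcal E$, and that
$$\sup_t\mathrm E\,\mathbf 1_{\mathcal E}\{\langle\hat a(t),X(t)\rangle_I-\phi_j(t)\}^2=o(\rho^2),\qquad\sup_t\mathrm E\,\mathbf 1_{\mathcal E}\|\hat a(t)-a(t)\|_I^2\to0.\tag{A.8}$$
On $\mathcal E$,
$$\langle\hat a_0,X(t)\rangle_I=\phi_j(t)+\gamma_j^{-1}\langle H\eta_2\phi_j,X(t)\rangle_I+o(\rho).$$
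The middle term has second moment $O(1/N)=o(\rho^2)$ by (A.4). Also $\hat a_0=a_0+o(1)$ on $\mathcal E$. This proves the claim in model (U).

In model (F), $X^*HX$ has rank $L$ and $\gamma_L\ge1/M$. On $\mathcal E$, the projection onto the span of $g_1,\dots,g_L$ is therefore within $o(1)$ of the projection onto the span of $\phi_1,\dots,\phi_L$. It follows that
$$\bar\Psi=(\mathbf 1,HXg_1,\dots,HXg_L)=\Psi O,$$
where $O$ is within $o(1)$ of an orthogonal matrix. Moreover, $\hat\Psi_\nu=\bar\Psi+o(1)$ for $\nu=2,3$. Since $\hat W(t)$ has entries in $[c_0,1/c_0]$ on its diagonal, the inverse in Step 3 is bounded uniformly in $t$, and so is $\hat a(t)$.

Write $X(t)=\bar\Psi\Phi(t)$, where $|\Phi(t)|\le C$. By construction $\hat\Psi_3^*\{\hat a(t)-\hat a_0\}=0$, so
$$\langle\hat a(t)-\hat a_0,X(t)\rangle_I=-\langle\hat a(t)-\hat a_0,(\hat\Psi_3-\bar\Psi)\Phi(t)\rangle_I .$$
The first column of $\hat\Psi_3-\bar\Psi$ is zero, and the others are $H\eta_3g_k+O(\kappa)$. Up to $o(\rho)$, the vector $\hat a(t)-\hat a_0$ is a linear combination, with bounded coefficients, of $y_j$ and the columns of $\hat W(t)\hat\Psi_2$. These vectors and the unit functions $g_k$ depend on fold 2 alone, and the vectors have bounded second moments. By (A.4), their inner products with $H\eta_3g_k$ have second moment $O(1/N)$. This proves the first part of (A.8).

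Formula (2) is unchanged when $\Psi$ is replaced by $\bar\Psi$. Hence, on $\mathcal E$,
$$\|\hat a(t)-a(t)\|_I\le o(1)+C\sum_{k=0}^L\|\{\hat W(t)-W(t)\}\psi_k\|_I,\qquad\psi_0=\mathbf 1 .$$
The entries of $\hat W-W$ are bounded and tend to zero in mean square on average, by Lemma 1. The loadings have bounded empirical moments of order $2+\delta$. Hölder's inequality gives the second part of (A.8). The same argument, with $a(s)$ in place of $\psi_k$, gives $\hat v(s)-v(s)=o_p(1)$ in both models.

Now decompose
$$\tilde\phi^{(1)}(t)=\langle\hat a(t),X(t)+b_1(t)\rangle_I+\langle\hat a(t)-a(s),\eta_1(t)\rangle_I+\langle a(s),\eta_1(t)\rangle_I$$
and integrate against $K_h$. The first term contributes $\phi_{j,h}(s)+o_p(\rho)$, by (A.8), Lemma 1 and the boundedness of $\int|K_h|$. By (A.4), the contribution of the second term on $\mathcal E$ has second moment at most
$$CN^{-1}\int K_h(t)^2\,\mathrm E\,\mathbf 1_{\mathcal E}\|\hat a(t)-a(s)\|_I^2\,dt=o(N^{-1}h^{-d})=o(\rho^2).$$
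Here we used (A.8), equicontinuity of $a$ and dominated convergence.

In the third term, replace each $\zeta_{\nu iA}$ by the linear expression in (A.2). The calculation in Lemma 2 shows that this changes the integral by $o_p(\rho)$. Let $\Pi$ be the orthogonal projection onto the piecewise polynomials of degree less than $r$ on the cells. Averaging the three passes and using $w^d/(3m)=1/n$, we obtain
$$\hat\phi_j(s)-\phi_{j,h}(s)=N^{-1}\sum_{i=1}^I\sum_{t\in\mathcal G}a_i(s)(\Pi K_h)(t)\,u_{i,t}+o_p(\rho).\tag{A.9}$$

Since $w/h\to0$, we have $\|\Pi K_h-K_h\|=o(h^{-d/2})$. This is immediate for smooth compactly supported $K$, and extends to general $K$ by $L^2$ approximation. On each cell, the discrete and continuous squared norms of a polynomial of degree less than $r$ have ratio $1+o(1)$. By equicontinuity of the $\tau_i$, the leading term in (A.9) therefore has variance $\{1+o(1)\}\rho^2\mathcal V_j(s)$.

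We also have $|\Pi K_h|\le Ch^{-d}$ and $\max_ia_i(s)^2\le CI$. Thus the largest squared coefficient in (A.9), divided by $\rho^2$, is $O\{(nh^d)^{-1}\}=o(1)$. Uniform integrability of the $u_{i,t}^2$ gives Lindeberg's condition, and (3) follows.

Finally, $\phi_j=X^*a_0$ is bounded in $C^r$. Taylor's formula at $s$ and dominated convergence give (4). The part of the kernel outside $\mathcal F$ contributes $o(h^r)$, because $\int|u|^r|K(u)|\,du<\infty$. □

**Proof of Theorem 2.** Quantities without further indication now refer to $X^0$.

*Upper bound.* Over $\mathcal X_M$, the matrix $HXX^*H$ differs from $V$ by $O(\Delta\rho)$. Hence $a_0$, and in model (F) the projection onto the span of $\Psi$, change by $O(\rho)$. So $v(s)$ changes by $o(1)$. The loss is bounded, and therefore any estimator satisfying (3) along all sequences in $\mathcal X_M$ has limiting maximal risk at most one. This gives the upper bound in (i). It also shows that the last sentence of (ii) follows from the displayed inequality.

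*A bound along one direction.* Consider $X^\theta=X^0+\theta U$, $|\theta|\le B$, for a deterministic family $U$. The Fisher information for $\theta$ is
$$\mathcal J=\sum_i\sum_{t\in\mathcal G}U_i(t)^2/\tau_i(t).$$
Suppose that $X^\theta\in\mathcal X_M$ for large $M$ and $n$. Suppose also that, uniformly in $\theta$, the value of $\phi_{j,h}(s)$ changes by $\rho\{\theta\varsigma+o(1)\}$, where $|\varsigma|$ is bounded away from zero and infinity.

Give $\theta$ the density $B^{-1}\cos^2\{\pi\theta/(2B)\}$. For absolutely continuous location models with finite information, the van Trees inequality [12] states that every estimator of $\theta$ has Bayes quadratic risk at least $(\mathcal J+\pi^2/B^2)^{-1}$. Apply it to $\{T-\phi_{j,h}(s)\}/(\rho\varsigma)$, clipped to $[-B,B]$. The clipped estimator has error at most $2B$, so for all sufficiently large $M$,
$$\mathcal R_n(M)\ge\frac{\varsigma^2}{\mathcal V_j(s)(\mathcal J+\pi^2/B^2)}-o(1).\tag{A.10}$$

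*Change of the factor.* We use the following standard expansion [14, Ch. II]. Let a symmetric matrix have a simple eigenvalue $\gamma$, with unit eigenvector $e$, gap $\Delta_0$ and reduced resolvent $S$. Under a symmetric perturbation $D$ with $\|D\|\le\Delta_0/4$, the eigenvalue and eigenvector become
$$\gamma+\langle e,De\rangle+O(\|D\|^2/\Delta_0),\qquad e+SDe+O(\|D\|^2/\Delta_0^2).$$
Suppose that $\sup_t\|U(t)\|_I=O(\rho)$, and that passing from $X^0$ to $X^\theta$ changes $V$ by
$$\theta\lambda\Delta\rho\,(\psi_j\otimes\psi_k+\psi_k\otimes\psi_j)+o(\Delta\rho),\tag{A.11}$$
with $k\ne j$ and $\lambda$ bounded. Then $\gamma_j$ changes by $o(\rho)$, and $a_0$ changes by $\theta\lambda\Delta\rho\,\psi_k/(\gamma_j-\gamma_k)+o(\rho)$. Since $\phi_j=X^*a_0$, the factor changes, uniformly in $t$, by
$$\theta\langle a_0,U(t)\rangle_I+\theta\lambda\rho\,\frac{\Delta\gamma_k}{\gamma_j-\gamma_k}\phi_k(t)+o(\rho).\tag{A.12}$$

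*A local direction.* Let $a^\dagger=W(s)^{-1}a(s)/v(s)^{1/2}$. By (2),
$$\langle a^\dagger,W(s)a^\dagger\rangle_I=1,\qquad\langle a^\dagger,a_0\rangle_I=v(s)^{1/2}.$$
For a smooth compactly supported $\chi$ with $\int K\chi>0$, put
$$U_i^{(1)}(t)=\rho\,a_i^\dagger\,\chi\{(t-s)/h\}.$$
We use this direction only when $\Delta h^{-d/2}$ is bounded away from zero. Then $\|U^{(1)}\|_{\rm HS}=O(\rho h^{d/2})=O(\Delta\rho)$, and $V$ changes by $O(\rho h^d)=o(\Delta\rho)$. Thus (A.11) holds with $\lambda=0$, and (A.12) gives the shift
$$\varsigma_1=v(s)^{1/2}\int K\chi .$$
If $nh^d\to\infty$, Riemann approximation gives $\mathcal J=\int\chi^2+o(1)$.

*A rotating direction.* When $\Delta\to0$, let $k$ be as in (ii). Then $\gamma_k\ge\gamma_j/2$ eventually, so $\phi_k$ is bounded in $C^r$. Put
$$U_i^{(2)}(t)=\Delta\rho\,\psi_{ij}\,g(t),\qquad g=\phi_k\quad\text{or}\quad g(t)=\{1+\cos(2\pi n_1t_1)\}\phi_k(t).$$
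The second choice is used only when $\Delta\rho\,n^{r/d}$ is bounded. In both cases $HX^0g=\psi_k+o(1)$, by integration by parts in the second case. So (A.11) holds with $\lambda=1$. The first term of (A.12) is $O(\Delta\rho)=o(\rho)$, and the shift is
$$\varsigma_2=\Delta\gamma_k\phi_k(s)/(\gamma_j-\gamma_k).$$
By hypothesis, $|\varsigma_2|$ is bounded away from zero and infinity. For $g=\phi_k$ we have $\mathcal J\le CN\Delta^2\rho^2=C\Delta^2h^{-d}$. The second choice of $g$ vanishes on $\mathcal G$, so that $\mathcal J=0$.

Both directions, and fixed linear combinations of them, keep $X^\theta$ in $\mathcal X_M$ for large $M$. Indeed, $I^{-1}\sum_i\|U_i\|_{C^r}^{2+\delta}$ is bounded, $\|U\|_{\rm HS}=O(\Delta\rho)$, and all eigenvalues move by $O(\Delta\rho)$. In model (F), $U(t)$ lies in the span of $\Psi$, so the rank restriction is preserved.

*Proof of (i).* Use $U^{(1)}$ in (A.10). The lower bound tends to
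$$\frac{(\int K\chi)^2}{\int K^2\,(\int\chi^2+\pi^2/B^2)}.$$
Let $B\to\infty$ and let $\chi\to K$ in $L^2$.

*Proof of (ii).* Condition (C3) says that both $\Delta h^{-d/2}$ and $\Delta(nh^d)^{r/d}=\Delta\rho\,n^{r/d}$ diverge. If it fails, one of four cases holds along a subsequence. In Cases 1, 3 and 4 we have $\Delta\to0$.

*Case 1: $\Delta h^{-d/2}\to0$.* Use $U^{(2)}$ with $g=\phi_k$. Then $\mathcal J\to0$, and the bound (A.10) diverges as $B\to\infty$.

*Case 2: $\Delta h^{-d/2}$ is bounded away from zero and $nh^d$ is bounded.* The rescaled grid $(\mathcal G-s)/h$ has spacing at least some $c>0$. Some cube of side $c/2$ contains two disjoint open balls, on neither of which $K$ vanishes almost everywhere. This cube contains at most one rescaled grid point. Along a further subsequence, one of the two balls therefore contains none. Use $U^{(1)}$ with $\chi$ supported in that ball. Then $\mathcal J=0$, and the bound again diverges.

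*Case 3: $nh^d\to\infty$ and $\Delta\rho\,n^{r/d}$ is bounded.* Use $U^{(2)}$ with the oscillating choice of $g$. Once more $\mathcal J=0$.

*Case 4: $nh^d\to\infty$ and $\Delta h^{-d/2}$ has a finite positive limit.* Use $U^{(1)}+\lambda\operatorname{sign}(\varsigma_2)U^{(2)}$, with $g=\phi_k$ and $\lambda>0$. The shift is $\varsigma_1+\lambda|\varsigma_2|$. The cross term in the information is $O(N\Delta\rho^2h^d)=O(\Delta)=o(1)$. Hence (A.10) is asymptotically at least
$$\frac{(\int K\chi+c\lambda)^2}{\int K^2\,(\int\chi^2+C\lambda^2+\pi^2/B^2)},$$
where $c,C>0$ do not depend on $\lambda$, $\chi$ or $B$. Choose $\lambda$ small, then $\chi$ close to $K$, then $B$ large. The ratio exceeds one. □

**Proof of Corollary 1.** For each $M$, the convergence in Theorem 1 is uniform over images satisfying (C1), and the estimator does not depend on $M$. By conditioning, it suffices to verify (C3) and to show that (C1) holds with limiting probability arbitrarily close to one when $M$ is large.

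In case (i), this follows from the ergodic theorem, applied to $\|X_i\|_{C^r}^{2+\delta}$ and to the sample covariance operator. With $\Delta=1$, condition (C3) is $I=o(n^{2r/d})$.

In case (ii), all moments of $\|X_1\|_{C^r}$ are finite, so only the gap needs attention. The sample eigenvalues associated with a positive population eigenvalue, centered and multiplied by $I^{1/2}$, converge jointly to the eigenvalues of a nondegenerate Gaussian symmetric matrix [11]. These are almost surely distinct. Hence $I^{1/2}\min_{k\ne j}|\gamma_j-\gamma_k|$ is bounded away from zero in probability. With $\Delta=I^{-1/2}$, the two requirements in (C3) are $I=o(n^{d/(2r)})$ and $I=o(n^{4r^2/\{d(4r+d)\}})$. □
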